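\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\EB}{\operatorname{EB}}

\begin{document}

\title{\textbf{Optimal dimension bounds for measurement recoverability, and the failure of additivity}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The surprisal of measurement recoverability of a state on systems $A$ and $B$ is the negative logarithm of the best fidelity with which the state can be restored after $A$ has been measured. This paper determines how large it can be. The maximum is $\min\{\log|A|,\frac32\log|B|\}$ up to a universal additive constant, and the supremum over all $|A|$ is $\frac32\log|B|-1+o(1)$ bits as $|B|\to\infty$. Thus, for a large reference system of given size, some mixed states are much harder to recover than a maximally entangled one. More generally, if the apparatus may keep a quantum memory of dimension $k\le|A|$, then the worst-case fidelity is within a constant factor of $k/|A|+\sqrt{\min\{k,|B|\}/|B|^3}$. We next show that the regularized surprisal of a state with a real density matrix is at most the entropy of $B$. The surprisal is therefore not additive, and regularization can remove asymptotically a third of it. Finally, using a recent tensor-power theorem of Nilsson, we prove that regularization never removes more than half, and we give a two-letter formula for the regularized surprisal of real states.
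\end{abstract}

\section{Introduction}

Quantum discord quantifies the correlations of a bipartite state that are lost when one share is measured \cite{OZ01}. Seshadreesan and Wilde \cite{SW15} introduced a one-shot counterpart, the \textit{surprisal of measurement recoverability}
\begin{equation}
D_F(\rho)\equiv D_F(\overline{A};B)_\rho\equiv-\log\max_{\mathcal{E}_A}F(\rho_{AB},\mathcal{E}_A(\rho_{AB})),
\end{equation}
where $F$ is the fidelity and $\mathcal{E}_A$ ranges over entanglement breaking channels. It describes how well the correlations between $A$ and a reference $B$ survive storage of $A$ in a classical memory. By the Fawzi--Renner inequality \cite{FR15} it is a lower bound on the discord, and Piani gave a hierarchy of semidefinite programs converging to it \cite{P16}.

One result of \cite{SW15} is the dimension bound $D_F(\rho)\le\log|A|$, which a maximally entangled state attains if $|B|\ge|A|$. This leaves open the case of a large system correlated with a smaller reference. Discarding $A$ and preparing a fresh copy of $\rho_A$ gives
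\begin{equation}
D_F(\rho)\le I(A;B)_\rho\le2\log|B|,
\end{equation}
whereas pure states reach only $\log|B|$. To our knowledge, neither coefficient has been improved. A comparison with the discord cannot improve the upper one, because the discord can be as large as $(2-o(1))\log|B|$, as follows from \cite{HLW06} and the duality of \cite{KW04}.

A related question concerns many copies. The fidelity of recovery, from which $D_F$ was derived, is multiplicative \cite{BT16}. So is the accessible fidelity of an ensemble of pure states \cite{AFKW04}, and $D_F$ itself is additive on pure states by the formula in \cite{SW15}. These facts might suggest that $D_F$ is additive.

We show that the correct coefficient of $\log|B|$ is $3/2$, and that for real states it drops to $1$ under regularization. In particular, $D_F$ is not additive.

Several ingredients come from earlier work. Our hardest states are essentially the Choi states of the random channels that Hayden and Winter used to disprove additivity of the minimum output R\'enyi entropy of order two \cite{HW08}. The idea of pairing an object with its complex conjugate is also theirs. It does not suffice here, since it supplies one good measurement outcome of tiny probability, and recovery has to work on average over all outcomes. We deal with this by duality and permutation symmetry. Our random matrix estimates follow the approaches of \cite{ASW11} and \cite{BCN12,C18}. Wolff \textit{et al.} \cite{WCDHW26} recently used quantum expanders to show that a small reference does not make a system compressible. Our example for large memories uses expanders too, and we claim no originality for that idea.

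\section{Summary of results}

We write $a\equiv|A|$ and $b\equiv|B|$. Let $F_k(\rho)$ be the best fidelity of recovery when the apparatus keeps a $k$-dimensional quantum system in addition to its classical outcome, so that $D_F=-\log F_1$.

\subsection{A single copy}

\begin{enumerate}
\item \textbf{(Entropy bound)} Every state satisfies $D_F(\rho)\le\frac32H(B)_\rho$, and the coefficient $3/2$ is optimal.

\item \textbf{(Optimal dimension bound)} For all $a$, $b$, and $k\le a$, the minimum of $F_k(\rho)$ over states is within a universal constant factor of
\begin{equation}
f(a,b,k)\equiv\max\left\{\frac ka,\sqrt{\frac{\min\{k,b\}}{b^3}}\right\}.
\end{equation}
In particular, the bound $\log a$ of \cite{SW15} is attained up to an additive constant as soon as $b\ge a^{2/3}$, and the exponent $2/3$ cannot be lowered.

\item \textbf{(Leading constant)} If $a$ is unrestricted and $k/b\to0$, then the infimum of $F_k(\rho)$ is $(2+o(1))\sqrt{k/b^3}$.
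\end{enumerate}

\subsection{Many copies}

Since $D_F$ is subadditive, the limit $D_F^\infty(\rho)\equiv\lim_nD_F(\rho^{\otimes n})/n$ exists. We call a state \textit{real} if its matrix is real in some product basis.

\begin{enumerate}
\item \textbf{(Regularized entropy bound)} Every real state satisfies $D_F^\infty(\rho)\le H(B)_\rho$.

\item \textbf{(Non-additivity)} There are real states with $D_F^\infty(\rho)\le(\frac23+o(1))D_F(\rho)$ and $D_F(\rho)\to\infty$.

\item \textbf{(Parallel repetition)} For every state and every $n$, we have $D_F(\rho^{\otimes n})\ge\frac n2D_F(\rho)$.

\item \textbf{(Two-letter formula)} For real states, $D_F^\infty$ equals a quantity $D_F^\star$ defined by a finite-dimensional optimization involving two copies.
\end{enumerate}

The last two items rely on Nilsson's theorem, which we take from the recent preprint \cite{Y26}. The other results do not use it. We do not determine the largest constant $c$ for which $D_F^\infty\ge cD_F$ always holds. Items 2 and 3 place it in $[1/2,2/3]$.

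\section{Preliminaries}

\textbf{Notation.} Quantum systems are finite-dimensional and logarithms are binary. We write $H$, $I(\cdot\,;\cdot)$, and $D(\cdot\Vert\cdot)$ for the entropy, mutual information, and relative entropy, and $\Vert\cdot\Vert_p$ for the Schatten norms. An operator on $A$ is extended by the identity on $B$. The symbol $Y^*$ denotes entrywise complex conjugation in a fixed product basis, and $\rho^*$ is regarded as a state of systems $A^*B^*$. We put $|Y\rangle\!\rangle\equiv\sum_{i,j}Y_{ij}|i\rangle|j\rangle$, so that $(S\otimes S^*)|Y\rangle\!\rangle=|SYS^\dag\rangle\!\rangle$. The letter $\kappa$ stands for a universal constant that may change from line to line.

\textbf{Fidelity.} Let $F(\rho,\xi)\equiv\Vert\sqrt\rho\sqrt\xi\Vert_1^2$. If $\rho_{AB}$ has rank $r$, we fix a system $C$ of dimension $r$ and an injective operator $R:C\to AB$ with $RR^\dag=\rho$. The Cauchy--Schwarz inequality gives a form of Alberti's formula \cite{A83}:
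\begin{equation}
F(\rho,\xi)=\left(\Tr\sqrt{R^\dag\xi R}\right)^2=\inf_{\tau_C>0}\Tr\{\tau\}\Tr\{\tau^{-1}R^\dag\xi R\}.\label{eq:alberti}
\end{equation}
Hence $F(\rho,\xi)$ is concave and non-decreasing in $\xi\ge0$. The choice $\tau=R^\dag R$ shows that $F(\rho,\xi)\le\Tr\{P\xi\}$, where $P$ projects onto the support of $\rho$. We also use that channels do not decrease the fidelity, and that states satisfy \cite{MDSFT13}
\begin{equation}
F(\rho,\xi)\ge2^{-D(\rho\Vert\xi)}.\label{eq:FD}
\end{equation}

\textbf{Channels with a bounded quantum memory.} Let $\EB_k$ be the set of channels having Kraus operators of rank at most $k$ \cite{CK06}. These are the channels that factor through a classical register together with a $k$-dimensional quantum system, and $\EB_1$ is the set of entanglement breaking channels \cite{HSR03}. The set $\EB_k$ is convex and compact, and it is stable under composition with arbitrary channels. In dimension $d\ge2$ and for $k\le d$, the depolarizing channel satisfies \cite{TH00}
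\begin{equation}
\mathcal{D}_q\equiv q\operatorname{id}+(1-q)\frac Id\Tr\ \in\EB_k\qquad\text{for }0\le q\le\frac{kd-1}{d^2-1}.\label{eq:depol}
\end{equation}
This range includes $q=k/(d+1)$.

\textbf{Gaussian matrices.} Let $M$ be an $m\times n$ matrix with independent real standard Gaussian entries. Then $\mathbb{E}\Vert M\Vert_\infty\le\sqrt m+\sqrt n$. If $m\ge n$, its smallest singular value is below $\sqrt m-\sqrt n-t$ with probability at most $e^{-t^2/2}$ \cite[Theorem II.13]{DS01}. If a closed set has probability at least $1/2$, then the Hilbert--Schmidt distance from $M$ to that set exceeds $t$ with probability at most $\frac12e^{-t^2/2}$, by Gaussian isoperimetry \cite{L01}.

\section{Recovery protocols}

In this section, we prove lower bounds on the fidelity that hold for every state.

\begin{definition}[Measurement recoverability with memory]
For a state $\rho_{AB}$ and an integer $k\ge1$,
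\begin{equation}
F_k(\rho)\equiv\max_{\mathcal{E}_A\in\EB_k}F(\rho_{AB},\mathcal{E}_A(\rho_{AB})).
\end{equation}
\end{definition}

Write $\rho_B=\sum_ip_i|i\rangle\langle i|$ and $|\psi\rangle_{B'B}\equiv\sum_i\sqrt{p_i}|i\rangle|i\rangle$, with $|B'|=b$. Since $\rho_{AB}$ extends $\rho_B$, there is a channel $\mathcal{R}_{B'\to A}$ with $\mathcal{R}(\psi_{B'B})=\rho_{AB}$. Let $E$ be a system purifying $\rho_{AB}$. All entropies below refer to this purification.

\begin{proposition}[Entropy bound]\label{prop:entropy}
Every state $\rho_{AB}$ satisfies
\begin{equation}
D_F(\rho)\le\min\{H(B)-H(B|A),\ 2H(B)+H(B|A)\}\le\tfrac32H(B).
\end{equation}
\end{proposition}

\begin{proof}
Replacing $A$ by $\rho_A$ and applying \eqref{eq:FD} gives $D_F(\rho)\le I(A;B)=H(B)-H(B|A)$.

For the second bound, measure $A$ with a POVM $\{M_i\}$, prepare $|i\rangle_{B'}$ on outcome $i$, and apply $\mathcal{R}$. Put $\rho_A^i\equiv\langle i|_B\rho|i\rangle_B$. Before $\mathcal{R}$ is applied, the fidelity with $\psi_{B'B}$ is $\sum_ip_i\Tr\{M_i\rho_A^i\}$. Therefore
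\begin{equation}
F_1(\rho)\ge\max_{\{M_i\}}\sum_ip_i\Tr\{M_i\rho^i_A\}=\min\{\Tr Y:Y\ge p_i\rho_A^i\text{ for all }i\},
\end{equation}
where the equality is semidefinite duality for state discrimination \cite{KRS09}. Let $Y$ be optimal, and let $Z$ hold the outcome of measuring $B$ in the basis $\{|i\rangle\}$. Then
\begin{align}
-\log\Tr Y&\le-H(A)-\Tr\{\rho_A\log Y\}\\
&\le-H(A)-\sum_i\Tr\{\rho_A^i\log(p_i\rho_A^i)\}\\
&=H(B)+H(ZA)-H(A)\\
&\le2H(B)+H(B|A).
\end{align}
The first inequality is $D(\rho_A\Vert Y/\Tr Y)\ge0$. The second follows from operator monotonicity of the logarithm and $\rho_A=\sum_i\rho_A^i$. For the last, the state of $AE$ is pure for each value of $Z$, so that $H(ZA)=H(ZE)\le H(Z)+H(E)=H(B)+H(AB)$. Averaging the two bounds gives $\frac32H(B)$.
\end{proof}

\begin{remark}
The two protocols work for opposite reasons. If $A$ is weakly correlated with $B$, then little is lost by discarding it. If $A$ holds most of the purification of $B$, then the problem is close to that of a pure state. Both are least effective when $H(B|A)=-\frac12H(B)$, and this dictates the rank of the states in Section~\ref{sec:hard}.
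\end{remark}

A depolarizing channel lets us pursue both strategies at once, which yields the optimal leading constant.

\begin{proposition}[Dimension bounds]\label{prop:lower}
Every state $\rho_{AB}$ satisfies $F_k(\rho)\ge f(a,b,k)$ for $k\le a$. For $k\le b$, it also satisfies
\begin{equation}
F_k(\rho)\ge\frac{2\sqrt{k(b+1-k)}}{b(b+1)}.\label{eq:sharp-lower}
\end{equation}
\end{proposition}

\begin{proof}
We may assume $a,b\ge2$, since otherwise $F_k(\rho)=1$. Apply to $A$ the depolarizing channel with the largest $q$ allowed by \eqref{eq:depol}. It is a mixture of unitary channels in which the identity has weight $q+(1-q)/a^2=k/a$. Its output thus dominates $(k/a)\rho$, and so $F_k(\rho)\ge k/a$.

Next, as in approximate error correction \cite{SchW02}, apply Uhlmann's theorem to $\rho_{BE}$ and $\rho_B\otimes\rho_E$. This gives a channel $\mathcal{A}_{A\to B'}$ with
\begin{equation}
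F(\psi_{B'B},\mathcal{A}(\rho))\ge F(\rho_{BE},\rho_B\otimes\rho_E)\ge2^{-I(B;E)}=2^{-H(B)-H(B|A)}.\label{eq:extract}
\end{equation}
With $\pi\equiv I_{B'}/b$, data processing gives $D(\rho_A\Vert\mathcal{R}(\pi))\le D(\psi_{B'}\Vert\pi)=\log b-H(B)$. Hence
\begin{equation}
D(\rho_{AB}\Vert\mathcal{R}(\pi)\otimes\rho_B)=I(A;B)+D(\rho_A\Vert\mathcal{R}(\pi))\le\log b-H(B|A).\label{eq:discard}
\end{equation}
Let $0\le q\le\min\{k,b\}/(b+1)$. The channel $\mathcal{R}\circ\mathcal{D}_q\circ\mathcal{A}$ belongs to $\EB_k$, so that
\begin{align}
F_k(\rho)&\ge qF(\rho,\mathcal{R}(\mathcal{A}(\rho)))+(1-q)F(\rho,\mathcal{R}(\pi)\otimes\rho_B)\\
&\ge\frac1b\left[q\,2^{-H(B|A)}+(1-q)\,2^{H(B|A)}\right]\\
&\ge\frac{2\sqrt{q(1-q)}}{b}.
\end{align}
The first inequality is concavity of the fidelity. The second follows from \eqref{eq:extract}, \eqref{eq:discard}, \eqref{eq:FD}, and $H(B)\le\log b$. The third compares arithmetic and geometric means. The choice $q=k/(b+1)$ gives \eqref{eq:sharp-lower}. The choice $q=\min\{k,b\}/(2b)\le1/2$ gives $F_k(\rho)\ge\sqrt{2q}/b=\sqrt{\min\{k,b\}/b^3}$.
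\end{proof}

\section{States that are hard to recover}\label{sec:hard}

We now show that these protocols are optimal. Each of our examples is a normalized projection, and we bound the probability that the recovered state lies in its support.

\begin{lemma}[Support test]\label{lem:test}
Let $W_{AB}\ge0$ have rank $r\ge1$, support projection $P$, and smallest nonzero eigenvalue $\mu$. Define
\begin{equation}
\Delta\equiv W-rI,\qquad\gamma\equiv\Vert\Tr_B\Delta\Vert_\infty,\qquad\delta\equiv\max_{\phi,\phi'}\Vert\langle\phi|_A\Delta|\phi'\rangle_A\Vert_2,
\end{equation}
where $\phi$ and $\phi'$ are unit vectors. With $K$ ranging over operators on $A$ of rank at most $k$ with $\Vert K\Vert_2=1$,
\begin{equation}
F_k(P/r)\le\frac ar\max_K\Tr\{PKPK^\dag\}\le\frac{a}{r\mu^2}\left(br^2+2r\gamma+k\delta^2\right).\label{eq:test}
\end{equation}
\end{lemma}

\begin{proof}
A channel with Kraus operators $K_x$ achieves fidelity at most $r^{-1}\sum_x\Tr\{PK_xPK_x^\dag\}$, and $\sum_x\Vert K_x\Vert_2^2=a$. This proves the first inequality. Now take a singular value decomposition $K=\sum_it_i|\phi_i\rangle\langle\varphi_i|$. Then
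\begin{align}
\mu^2\Tr\{PKPK^\dag\}&\le\Tr\{WKWK^\dag\}\\
&=br^2+r\Tr\{\Delta(KK^\dag+K^\dag K)\}+\sum_{i,j}t_it_j\Tr\{\langle\phi_j|\Delta|\phi_i\rangle\langle\varphi_i|\Delta|\varphi_j\rangle\}\\
&\le br^2+2r\gamma+k\delta^2.
\end{align}
The first step uses $\mu P\le W$ twice. The last uses the Cauchy--Schwarz inequality and $(\sum_it_i)^2\le k$.
\end{proof}

\begin{proposition}[Small memory]\label{prop:small}
For all $a$, $b$, and $k\le b$, there is a real state $\rho_{AB}$ with
\begin{equation}
F_k(\rho)\le\kappa\left(\frac ka+\sqrt{\frac k{b^3}}\right).
\end{equation}
\end{proposition}

\begin{proof}
By enlarging $\kappa$, we may assume $a\ge2$ and $b\ge36$. Let $r\equiv\lceil a\sqrt{k/b}\,\rceil\le a$, let $G$ be a real standard Gaussian matrix of size $ab\times r$, and put $W\equiv GG^T$. With probability at least $1-e^{-2}$,
\begin{equation}
\sqrt\mu\ge\sqrt{ab}-\sqrt r-2\ge\tfrac12\sqrt{ab}.\label{eq:mu}
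\end{equation}

To estimate $\delta$, choose a $1/4$-net of the real unit sphere of $A$ with at most $9^a$ points. Restricting $\phi$ and $\phi'$ to real vectors costs at most a factor of two, by splitting them into real and imaginary parts. Restricting them to the net costs at most another factor of two, by bilinearity. For each pair $\phi,\phi'$ in the net, fix an isometry $J:\mathbb{R}^2\to\mathbb{R}^a$ whose range contains both. Then $M\equiv(J^T\otimes I_B)G$ is a standard Gaussian matrix of size $2b\times r$, and
\begin{equation}
\Vert\langle\phi|\Delta|\phi'\rangle\Vert_2\le\Vert MM^T-rI\Vert_2.
\end{equation}
We have $\mathbb{E}\Vert MM^T-rI\Vert_2^2=2b(2b+1)r\le6b^2r$. By Markov's inequality, the set
\begin{equation}
\Omega\equiv\left\{M_0:\Vert M_0M_0^T-rI\Vert_2\le5b\sqrt r,\ \ \Vert M_0\Vert_\infty\le4(\sqrt{2b}+\sqrt r)\right\}
\end{equation}
has probability at least $1/2$. So, except with probability at most $\frac1281^ae^{-6a}<1/4$, each of the matrices $M$ is within distance $\sqrt{12a}$ of some $M_0\in\Omega$. Expanding around $M_0$ gives
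\begin{equation}
\Vert MM^T-rI\Vert_2\le5b\sqrt r+8(\sqrt{2b}+\sqrt r)\sqrt{12a}+12a.
\end{equation}
Since $r\le a$ and $2\sqrt{ab}\le a+b$, it follows that $\delta\le\kappa(a+b\sqrt r)$.

Fix a $G$ for which this estimate and \eqref{eq:mu} both hold. As $\gamma\le\sqrt b\,\delta$, we have $2r\gamma\le br^2+\delta^2$, and Lemma~\ref{lem:test} gives
\begin{equation}
F_k(P/r)\le\frac{32}{ab^2r}\left(br^2+k\delta^2\right)\le\kappa\left(\frac r{ab}+\frac{ka}{b^2r}+\fr ka\right)
\end{equation}
with $\fr ka\equiv k/a$. By the choice of $r$, the first term in parentheses is at most $\sqrt{k/b^3}+1/a$ and the second is at most $\sqrt{k/b^3}$.
\end{proof}

\begin{proposition}[Large memory]\label{prop:large}
For all $a$ and $b$, there is a state $\rho_{AB}$ with $F_k(\rho)\le k/a+\kappa/b$ for every $k$.
\end{proposition}

\begin{proof}
We use Pisier's uniform version \cite[Appendix]{P14} of Hastings's theorem on quantum expanders \cite{H07}. It provides, for all $a$ and $b$, unitaries $U_1,\ldots,U_b$ on $A$ such that $\mathcal{M}(K)\equiv b^{-1}\sum_\beta U_\beta^\dag KU_\beta$ satisfies $\Vert\mathcal{M}(K)\Vert_2^2\le(\kappa/b)\Vert K\Vert_2^2$ for every traceless $K$.

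The operator $V\equiv b^{-1/2}\sum_\beta U_\beta\otimes|\beta\rangle_B$ is an isometry, so that $P\equiv VV^\dag$ has rank $a$. The map $\mathcal{M}$ fixes the identity and preserves the trace. For $K$ as in Lemma~\ref{lem:test}, we thus find
\begin{equation}
\Tr\{PKPK^\dag\}=\Vert\mathcal{M}(K)\Vert_2^2\le\frac{|\Tr K|^2}a+\frac\kappa b\le\frac ka+\frac\kappa b.
\end{equation}
The first inequality in \eqref{eq:test} completes the proof.
\end{proof}

\begin{proposition}[Leading constant]\label{prop:constant}
Let $b\ge2$ and $k,s\ge1$ be integers. With the infimum taken over all finite $a$ and all states $\rho_{AB}$,
\begin{equation}
\inf F_k(\rho)\le\frac{s}{(\sqrt{sb}-1)^4}\left[b+2s+4\sqrt{sb}+k(s+2\sqrt s)^2\right].\label{eq:free}
\end{equation}
\end{proposition}

\begin{proof}
Let $a=sr$ and let $G_1,\ldots,G_b$ be independent $a\times r$ matrices with independent complex Gaussian entries of variance one. Put $G\equiv\sum_\beta G_\beta\otimes|\beta\rangle_B$ and $W\equiv GG^\dag$. For a $b\times b$ matrix $Y$, define
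\begin{equation}
\Delta(Y)\equiv\sum_{\beta,\beta'}Y_{\beta\beta'}G_\beta G_{\beta'}^\dag-r\Tr\{Y\}I_A.
\end{equation}
In the notation of Lemma~\ref{lem:test}, $\gamma=\Vert\Delta(I)\Vert_\infty$ and $\delta=\max_{\Vert Y\Vert_2=1}\Vert\Delta(Y)\Vert_\infty$.

We let $r\to\infty$. Each $G_\beta/\sqrt r$ is a column of $s$ independent normalized square Gaussian matrices. By the Haagerup--Thorbj\o rnsen theorem \cite{HT05}, almost surely, the operator norm of every matrix of polynomials in these blocks and their adjoints converges to the norm of the same expression in a free circular system. Such a system is given by $\ell_{\beta i}+\ell'^{\dag}_{\beta i}$, where the $2bs$ operators $\ell_{\beta i},\ell'_{\beta i}$ are creation operators of orthonormal vectors on the full Fock space. These are isometries with mutually orthogonal ranges. Thus $G_\beta/\sqrt r$ is replaced by $L_\beta+N_\beta^\dag$, where $L_\beta\equiv\sum_i|i\rangle\otimes\ell_{\beta i}$ and $N_\beta\equiv\sum_i\langle i|\otimes\ell'_{\beta i}$ satisfy
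\begin{equation}
L_\beta^\dag L_{\beta'}=s\langle\beta|\beta'\rangle I,\qquad N_\beta^\dag N_{\beta'}=\langle\beta|\beta'\rangle I.\label{eq:fock}
\end{equation}
The operator corresponding to $\Delta(Y)/r$ is therefore
\begin{equation}
\sum_{\beta,\beta'}Y_{\beta\beta'}L_\beta L_{\beta'}^\dag+\sum_{\beta,\beta'}Y_{\beta\beta'}L_\beta N_{\beta'}+\sum_{\beta,\beta'}Y_{\beta\beta'}N_\beta^\dag L_{\beta'}^\dag.
\end{equation}
By \eqref{eq:fock}, the three sums have norms $s\Vert Y\Vert_\infty$, $\sqrt s\Vert Y\Vert_2$, and $\sqrt s\Vert Y\Vert_2$. Pointwise convergence of seminorms on a finite-dimensional space is uniform on its unit sphere, and so
\begin{equation}
\limsup_r\gamma/r\le s+2\sqrt{sb},\qquad\limsup_r\delta/r\le s+2\sqrt s.
\end{equation}
Finally, $\sum_\beta L_\beta\otimes|\beta\rangle$ is $\sqrt{sb}$ times an isometry, and $\sum_\beta N_\beta^\dag\otimes|\beta\rangle$ has norm one. Applying norm convergence to $tI-G^\dag G/r$ for a large constant $t$ shows that $\liminf_r\mu/r\ge(\sqrt{sb}-1)^2$. Substituting these three estimates into \eqref{eq:test} gives \eqref{eq:free}.
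\end{proof}

Together, these propositions give our first main result.

\begin{theorem}[Optimal dimension bound]\label{thm:dimension}
For all $a$, $b$, and $k\le a$,
\begin{equation}
f(a,b,k)\le\min_{\rho_{AB}}F_k(\rho)\le\kappa f(a,b,k).\label{eq:main}
\end{equation}
For $b\ge2$ and $k\le b$, with a universal implied constant,
\begin{equation}
\inf_a\min_{\rho_{AB}}F_k(\rho)=2\sqrt{\frac k{b^3}}\left(1+O\big((k/b)^{1/4}\big)\right).\label{eq:main-constant}
\end{equation}
In particular, $\max_\rho D_F(\rho)=\min\{\log a,\frac32\log b\}-O(1)$, and the supremum of this maximum over $a$ is $\frac32\log b-1+O(b^{-1/4})$.
\end{theorem}

\begin{proof}
Both lower bounds on $F_k$ are in Proposition~\ref{prop:lower}. The upper bound in \eqref{eq:main} is Proposition~\ref{prop:small} for $k\le b$ and Proposition~\ref{prop:large} for $k>b$. For \eqref{eq:main-constant}, take $s=\lceil\sqrt{b/k}\,\rceil$ in \eqref{eq:free} and write $\theta\equiv(k/b)^{1/4}$. Each of $s^{-1/2}$, $\sqrt{s/b}$, and $(sb)^{-1/2}$ is $O(\theta)$, so the right-hand side of \eqref{eq:free} equals
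\begin{equation}
\left(\frac1{sb}+\frac{ks}{b^2}\right)(1+O(\theta))=2\sqrt{\frac k{b^3}}\,(1+O(\theta)).\qedhere
\end{equation}
\end{proof}

Since $H(B)\le\log b$, the theorem also shows that the coefficient $3/2$ in Proposition~\ref{prop:entropy} is optimal.

\section{Measurement recoverability of many copies}

In this section we assume $\rho_A>0$. This loses nothing, because $D_F$ is invariant under local isometries \cite{SW15}. Our tool is a dual description of $F_1$, in the spirit of the dual of the fidelity of recovery in \cite{BT16}.

\begin{definition}[Certificate]
A pair of positive definite operators $(\sigma_A,\tau_C)$ is a certificate for $\rho=RR^\dag$ if every rank-one operator $K$ on $A$ satisfies
\begin{equation}
\Vert\tau^{-1/2}R^\dag KR\Vert_2^2\le\Tr\{\sigma K^\dag K\}.\label{eq:certificate}
\end{equation}
Its value is $\Tr\{\sigma\}\Tr\{\tau\}$.
\end{definition}

\begin{proposition}[Duality]\label{prop:dual}
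$F_1(\rho)$ is the infimum of the values of the certificates for $\rho$.
\end{proposition}

\begin{proof}
Denote the left-hand side of \eqref{eq:certificate} by $Q_\tau(K)=\Tr\{\tau^{-1}R^\dag K\rho K^\dag R\}$. By \eqref{eq:alberti}, a channel with rank-one Kraus operators $K_x$ has fidelity at most $\Tr\{\tau\}\sum_xQ_\tau(K_x)$. For a certificate, this is at most its value.

Conversely, $\Tr\{\tau^{-1}R^\dag\mathcal{E}(\rho)R\}$ is convex in $\tau$ and linear in $\mathcal{E}$, which ranges over a compact convex set. Sion's minimax theorem and \eqref{eq:alberti} thus give $F_1(\rho)=\inf_\tau v_\tau(I)$. Here $\tau$ ranges over positive definite states, and
\begin{equation}
v_\tau(M)\equiv\sup\Big\{\sum_xQ_\tau(K_x):\operatorname{rank}K_x\le1,\ \sum_xK_x^\dag K_x=M\Big\}.
\end{equation}
The function $v_\tau$ is finite, non-negative, homogeneous, and concave on the positive semidefinite cone. It therefore has a supergradient $\sigma$ at the interior point $I$. By homogeneity, $\Tr\sigma=v_\tau(I)$ and $v_\tau(M)\le\Tr\{\sigma M\}$ for all $M\ge0$. It follows that $\sigma\ge0$, and taking $M=K^\dag K$ shows that $(\sigma+\varepsilon I,\tau)$ is a certificate for every $\varepsilon>0$.
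\end{proof}

\subsection{Non-additivity}

We use the following consequence of Schur--Weyl duality, familiar from universal coding \cite{H09}. Let $\Pi_\lambda$ be the isotypic projections for the action of the symmetric group $S_n$ on $A^n$, and let $d_\lambda$ be the dimension of the corresponding irreducible representation. There are at most $(n+1)^a$ nonzero projections, and they are real. Moreover,
\begin{equation}
u_A\equiv\sum_\lambda\Pi_\lambda/d_\lambda\qquad\text{satisfies}\qquad\Tr u_A\le(n+1)^{a^2},
\end{equation}
and $u_A$ commutes with every operator of the form $\sigma^{\otimes n}$. We define $u_C$ in the same way, and we abbreviate $\omega_n\equiv(\rho\otimes\rho^*)^{\otimes n}$ and $R_n\equiv(R\otimes R^*)^{\otimes n}$.

\begin{lemma}[One operator suffices]\label{lem:universal}
Every rank-one operator $K$ on $A^nA^{*n}$ satisfies
\begin{equation}
F_1(\omega_n)\ge\frac{\Vert(u_C\otimes u_C)^{-1/2}R_n^\dag KR_n\Vert_2^2}{\Tr\{(u_A\otimes u_A)K^\dag K\}}.\label{eq:universal}
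\end{equation}
\end{lemma}

\begin{proof}
The certificates for $\omega_n$ form a convex set, by operator convexity of the inverse. This set is invariant under $S_n\times S_n$, which permutes the copies of $\rho$ and of $\rho^*$ separately, because $R_n$ intertwines the permutations. We can therefore average any certificate to an invariant one $(\sigma,\tau)$ of the same value. On the range of $\Pi_\lambda\otimes\Pi_{\lambda'}$, each eigenvalue of $\sigma$ has multiplicity at least $d_\lambda d_{\lambda'}$. Hence $\sigma\le\Tr\{\sigma\}\,u_A\otimes u_A$, and likewise $\tau\le\Tr\{\tau\}\,u_C\otimes u_C$. Inserting these in \eqref{eq:certificate} shows that the value is at least the right-hand side of \eqref{eq:universal}. Now apply Proposition~\ref{prop:dual}.
\end{proof}

\begin{theorem}[Regularized entropy bound]\label{thm:regular}
Every state satisfies $D_F^\infty(\rho\otimes\rho^*)\le2H(B)_\rho$. In particular, every real state satisfies $D_F^\infty(\rho)\le H(B)_\rho$.
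\end{theorem}

\begin{proof}
Let $\Pi_B$ be a typical projection for $\rho_B^{\otimes n}$, with probability at least $1/2$ and rank $m_B\le2^{nH(B)+o(n)}$. By the pigeonhole principle, there are isotypic projections $\Pi_A=\Pi_\lambda$ on $A^n$ and $\Pi_C=\Pi_\nu$ on $C^n$ such that
\begin{equation}
w\equiv\Tr\{(\Pi_A\otimes\Pi_B)R^{\otimes n}\Pi_C(R^{\otimes n})^\dag\}\ge\tfrac12(n+1)^{-a-r}.
\end{equation}
Denote their ranks by $m_A$ and $m_C$, and put $|\Phi_S\rangle\equiv|\Pi_S\rangle\!\rangle/\sqrt{m_S}$ for $S\in\{A,B,C\}$. Then
\begin{equation}
\langle\Phi_A|\langle\Phi_B|R_n|\Phi_C\rangle=\frac w{\sqrt{m_Am_Bm_C}}.
\end{equation}
Take $K=|\Phi_A\rangle\langle\Phi_A|$ in Lemma~\ref{lem:universal}. The denominator is $d_\lambda^{-2}$, and so
\begin{align}
F_1(\omega_n)&\ge d_\lambda^2d_\nu^2\,\langle\Phi_C|R_n^\dag KR_n|\Phi_C\rangle^2\\
&\ge\left(\frac{d_\lambda d_\nu w^2}{m_Am_Bm_C}\right)^2\\
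&\ge2^{-2nH(B)-o(n)}.
\end{align}
The first inequality bounds the Hilbert--Schmidt norm by one matrix element. The second uses $I\ge|\Phi_B\rangle\langle\Phi_B|$. The third uses $m_A/d_\lambda\le\Tr u_A$ and $m_C/d_\nu\le\Tr u_C$. For a real state we may take $\rho^*=\rho$.
\end{proof}

\begin{corollary}[Non-additivity]\label{cor:nonadditive}
For every $b$ there is a real state with $a=\lceil b^{3/2}\rceil$ such that
\begin{equation}
D_F(\rho)\ge\tfrac32\log b-\kappa\qquad\text{and}\qquad D_F^\infty(\rho)\le\log b.
\end{equation}
In particular, some state $\xi$ satisfies $D_F(\xi\otimes\xi)<2D_F(\xi)$.
\end{corollary}

\begin{proof}
Combine Proposition~\ref{prop:small} for $k=1$ with Theorem~\ref{thm:regular}. For large $b$ we get $D_F^\infty(\rho)<D_F(\rho)$, so that one of the states $\xi=\rho^{\otimes2^j}$ has the last property.
\end{proof}

\subsection{Parallel repetition and a two-letter formula}

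For a positive semidefinite operator $X$ on a bipartite space, let $h(X)$ be its largest expectation in a unit product vector. Define $g(X)\equiv\sqrt{h(X\otimes X^*)}$. In a tensor product of bipartite spaces, all first factors form one party and all second factors form the other. Note that $h(X)\le g(X)$. The following result is due to Nilsson. We quote it from \cite[Lemma 2.1]{Y26}, and its proof is reproduced in Appendix A of that paper.

\begin{theorem}[Nilsson]\label{thm:nilsson}
For all $X\ge0$ and $n\ge1$, we have $g(X^{\otimes n})=g(X)^n$.
\end{theorem}

To apply it, associate with positive definite $\sigma_A$ and $\tau_C$ the linear map
\begin{equation}
T_{\sigma,\tau}(K)\equiv\tau^{-1/2}R^\dag K\sigma^{-1/2}R,
\end{equation}
and define $X_{\sigma,\tau}\ge0$ by $\langle\!\langle K|X_{\sigma,\tau}|K\rangle\!\rangle=\Vert T_{\sigma,\tau}(K)\Vert_2^2$. This construction respects tensor products and complex conjugation of the triple $(R,\sigma,\tau)$. Rank-one operators correspond to product vectors, so $(\sigma,\tau)$ is a certificate exactly when $h(X_{\sigma,\tau})\le1$. Since $X_{x\sigma,y\tau}=X_{\sigma,\tau}/(xy)$, Proposition~\ref{prop:dual} says that
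\begin{equation}
D_F(\rho)=-\log\inf_{\sigma,\tau}h(X_{\sigma,\tau}),\label{eq:dual-h}
\end{equation}
with the infimum over positive definite states.

\begin{definition}[Two-letter surprisal]
With the infimum again over positive definite states $\sigma_A$ and $\tau_C$,
\begin{equation}
D_F^\star(\rho)\equiv-\log\inf_{\sigma,\tau}g(X_{\sigma,\tau}).
\end{equation}
\end{definition}

\begin{theorem}[Parallel repetition]\label{thm:repetition}
For every state $\rho_{AB}$ and every $n\ge1$,
\begin{equation}
D_F(\rho^{\otimes n})\ge nD_F^\star(\rho)\ge\frac n2D_F(\rho).
\end{equation}
\end{theorem}

\begin{proof}
The first inequality follows from \eqref{eq:dual-h} with the states $\sigma^{\otimes n}$ and $\tau^{\otimes n}$, because Theorem~\ref{thm:nilsson} gives $h(X^{\otimes n})\le g(X)^n$.

For the second, let $(\sigma,\tau)$ be a certificate for $\rho$, and put $\sigma_0\equiv\rho_A$ and $\tau_0\equiv R^\dag R$. We first show that $(\sigma\otimes\sigma_0^*,\tau\otimes\tau_0^*)$ is a certificate for $\rho\otimes\rho^*$. Write $Z\equiv R\tau^{-1}R^\dag$ and $\sigma_0^*=\sum_jq_j|e_j\rangle\langle e_j|$, and recall that $R\tau_0^{-1}R^\dag=P$. If $K$ has rank one on $AA^*$, then each $K_{ij}\equiv\langle e_i|_{A^*}K|e_j\rangle_{A^*}$ has rank at most one. Thus
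\begin{align}
\Tr\{(Z\otimes P^*)K(\rho\otimes\rho^*)K^\dag\}&\le\sum_{i,j}q_j\Tr\{ZK_{ij}\rho K_{ij}^\dag\}\\
&\le\sum_{i,j}q_j\Tr\{\sigma K_{ij}^\dag K_{ij}\}\\
&=\Tr\{(\sigma\otimes\sigma_0^*)K^\dag K\}.
\end{align}
The first inequality uses $P^*\le I$, and the second is \eqref{eq:certificate}. By the same argument, $(\sigma_0\otimes\sigma^*,\tau_0\otimes\tau^*)$ is a certificate as well.

We combine these two certificates by the matrix geometric mean $\#$. This mean is symmetric and monotone, and it commutes with inversion, tensor products, and complex conjugation. It also satisfies Ando's inequality $\Lambda(Y\#Y')\le\Lambda(Y)\#\Lambda(Y')$ for every positive linear map $\Lambda$ \cite{A79}. For a unit vector $\phi$, define a positive map from $C$ to $A$ by
\begin{equation}
\Lambda_\phi(Y)\equiv\Tr_B\{\rho\,(I_A\otimes\langle\phi|RYR^\dag|\phi\rangle)\}.
\end{equation}
Substituting $K=|\phi\rangle\langle\varphi|$ shows that \eqref{eq:certificate} is equivalent to $\Lambda_\phi(\tau^{-1})\le\sigma$ for all unit $\phi$. By Ando's inequality, the certificates for any state are therefore closed under componentwise geometric means.

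With $\hat\sigma\equiv\sigma\#\sigma_0$ and $\hat\tau\equiv\tau\#\tau_0$, we conclude that $(\hat\sigma\otimes\hat\sigma^*,\hat\tau\otimes\hat\tau^*)$ is a certificate for $\rho\otimes\rho^*$. That is, $g(X_{\hat\sigma,\hat\tau})\le1$. After normalizing,
\begin{equation}
2^{-D_F^\star(\rho)}\le\Tr\{\hat\sigma\}\Tr\{\hat\tau\}\le\sqrt{\Tr\{\sigma\}\Tr\{\tau\}},
\end{equation}
where the last step is Ando's inequality for the trace, together with $\Tr\sigma_0=\Tr\tau_0=1$. Taking the infimum over certificates finishes the proof.
\end{proof}

\begin{remark}
Since $D_F$ vanishes only on classical-quantum states \cite{SW15}, the fidelity of storing $n$ copies of any other state classically decays exponentially. A collective measurement can improve the exponent, but by at most a factor of two, whatever the dimensions.
\end{remark}

\begin{theorem}[Two-letter formula]\label{thm:formula}
For every state $\rho_{AB}$ of rank $r$ and every $n\ge1$,
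\begin{equation}
0\le D_F\big((\rho\otimes\rho^*)^{\otimes n}\big)-2nD_F^\star(\rho)\le2(a^2+r^2)\log(n+1)+22.
\end{equation}
In particular, $D_F^\infty(\rho)=D_F^\star(\rho)$ for every real state.
\end{theorem}

\begin{proof}
The lower bound follows from \eqref{eq:dual-h} and Theorem~\ref{thm:nilsson}, since $h((X\otimes X^*)^{\otimes n})=g(X)^{2n}$. For the upper bound, we construct an operator to use in Lemma~\ref{lem:universal}.

First, the infimum defining $D_F^\star$ is attained. Indeed, $a^2g(X)\ge a^2h(X)\ge\Tr X\ge\Vert X\Vert_\infty$. Testing with $K=\sigma^{1/2}$ and $K=I/\sqrt a$ gives, for states $\sigma$ and $\tau$,
\begin{equation}
\Vert X_{\sigma,\tau}\Vert_\infty\ge\max\left\{\Vert\tau^{-1/2}R^\dag R\Vert_2^2,\ \frac{(\Tr\{\rho_A\sigma^{-1/2}\})^2}{ar}\right\}.
\end{equation}
This diverges as either state becomes singular. Fix a minimizer $(\sigma,\tau)$, let $T$ be the map associated with $(R\otimes R^*,\sigma\otimes\sigma^*,\tau\otimes\tau^*)$, and put $\Gamma\equiv2^{-2D_F^\star(\rho)}$. Then $\Gamma$ is the maximum of $\Vert T(K)\Vert_2^2$ over rank-one operators $K$ on $AA^*$ with $\Vert K\Vert_2=1$. Let $\mathcal{K}$ be the compact set of maximizers.

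Next we derive the first-order conditions. For Hermitian $S_A$ and $S'_C$, write $\mathbf{S}\equiv S\otimes I+I\otimes S^*$, and similarly $\mathbf{S}'$. Comparing $(\sigma,\tau)$ with the normalizations of $\sigma^{1/2}e^{\varepsilon S}\sigma^{1/2}$ and $\tau^{1/2}e^{\varepsilon S'}\tau^{1/2}$ shows that
\begin{equation}
\left(\Tr\{\sigma e^{\varepsilon S}\}\Tr\{\tau e^{\varepsilon S'}\}\right)^2\max_K\frac{\Tr\{e^{-\varepsilon\mathbf{S}'}T(K)T(K)^\dag\}}{\Tr\{e^{\varepsilon\mathbf{S}}K^\dag K\}}
\end{equation}
is minimal at $\varepsilon=0$. The right derivative of a maximum of a smooth function over a compact set is the largest derivative at a maximizer (Danskin's theorem). So for all $S$ and $S'$ there is a $K\in\mathcal{K}$ with
\begin{equation}
\Tr\{\mathbf{S}K^\dag K\}+\Gamma^{-1}\Tr\{\mathbf{S}'T(K)T(K)^\dag\}\le2\Tr\{\sigma S\}+2\Tr\{\tau S'\}.
\end{equation}
Both sides are linear in $(S,S')$. By the separating hyperplane theorem, there is a probability distribution on $\mathcal{K}$ under which they agree in expectation for all $(S,S')$. Conjugating $K$ and exchanging $A$ with $A^*$ preserves both $\mathcal{K}$ and the left-hand side, so we may take the distribution to be invariant under this operation. Then $\mathbb{E}\,K^\dag K$ has marginals $\sigma$ and $\sigma^*$, and $\mathbb{E}\,T(K)T(K)^\dag$ has marginals $\Gamma\tau$ and $\Gamma\tau^*$.

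Now let $L\equiv K_1\otimes\cdots\otimes K_n$, with independent factors drawn from this distribution, and let $T_n\equiv T^{\otimes n}$. Put $x_A\equiv32\Tr u_A$, and let $\Pi$ project onto the joint eigenvectors of $u_A$ and $\sigma^{\otimes n}$ on which $u_A\le x_A\sigma^{\otimes n}$. Then $\Tr\{(I-\Pi)\sigma^{\otimes n}\}\le1/32$. Set $P_A\equiv\Pi\otimes\Pi^*$, and define $x_C$ and $P_C$ in the same way from $u_C$ and $\tau$. The marginal conditions and a union bound give
\begin{equation}
\mathbb{E}\Vert L(I-P_A)\Vert_2^2\le\frac1{16},\qquad\mathbb{E}\Vert(I-P_C)T_n(L)\Vert_2^2\le\frac{\Gamma^n}{16}.
\end{equation}
The operator $L(I-P_A)$ has rank at most one, so Theorem~\ref{thm:nilsson} also gives $\mathbb{E}\Vert T_n(L(I-P_A))\Vert_2^2\le\Gamma^n/16$. Consider the decomposition
\begin{equation}
T_n(L)=P_CT_n(LP_A)+P_CT_n(L(I-P_A))+(I-P_C)T_n(L).
\end{equation}
The left-hand side has norm $\Gamma^{n/2}$, and each of the last two terms has root mean square norm at most $\Gamma^{n/2}/4$. Hence some realization of $L$ satisfies $\Vert P_CT_n(LP_A)\Vert_2^2\ge\Gamma^n/4$.

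Write $\sigma_n\equiv(\sigma\otimes\sigma^*)^{\otimes n}$ and $\tau_n\equiv(\tau\otimes\tau^*)^{\otimes n}$, and apply Lemma~\ref{lem:universal} to $K=LP_A\sigma_n^{-1/2}$. By the definition of the projections,
\begin{equation}
P_A\sigma_n^{-1/2}(u_A\otimes u_A)\sigma_n^{-1/2}P_A\le x_A^2I,\qquad(u_C\otimes u_C)^{-1}\ge x_C^{-2}\tau_n^{-1/2}P_C\tau_n^{-1/2}.
\end{equation}
So the denominator in \eqref{eq:universal} is at most $x_A^2$, and the numerator is at least $x_C^{-2}\Vert P_CT_n(LP_A)\Vert_2^2$. We obtain
\begin{equation}
F_1(\omega_n)\ge\frac{\Gamma^n}{4x_A^2x_C^2}\ge2^{-22}(n+1)^{-2(a^2+r^2)}\,\Gamma^n,
\end{equation}
which is the required bound.
\end{proof}

\section{Conclusion}

We have determined the worst-case fidelity of recovery from a measurement, up to a constant factor for all dimensions and memory sizes. We have also found its leading constant when $|A|$ is unrestricted and the memory is small compared with $|B|$. For the surprisal of measurement recoverability, the optimal coefficient of $\log|B|$ is $3/2$. After regularization the optimal coefficient for real states is $1$, attained by maximally entangled states. So the surprisal is not additive, although it always retains at least half of its single-copy value.

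Some questions remain. Does $D_F^\infty\ge\frac23D_F$ hold for all states, so that Corollary~\ref{cor:nonadditive} is extremal? Our upper bounds on $D_F^\infty$ need copies of $\rho^*$, and we do not know whether $D_F^\infty(\rho)$ can exceed $H(B)_\rho$ for a state that is not real. The leading constant of the worst-case fidelity is also open when the memory is comparable to or larger than $|B|$. Finally, our hard states are random, and it would be useful to have explicit ones.

\end{document}
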